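# Limits of analytical portfolio rebalancing with nested covariance matrices

Claude

*Autonomous unpublished manuscript*

We count the affine pieces of the optimally rebalanced portfolio as a function of risk aversion, for $n$ assets with proportional transaction costs and a hierarchically nested factor covariance matrix. For hierarchies of fixed depth $h$, the worst case is $\Theta(n^{h+1})$ with cash and $\Theta(n^{2h+1})$ without cash. Over all hierarchies it is $n^{\Theta(\log n)}$ in both cases. For balanced hierarchies we also find the constant in the exponent. With cash, a superpolynomial lower bound holds for every nested covariance matrix with non-zero betas on an explicit hierarchy, given suitable costs and current weights.

*Keywords:* Portfolio rebalancing; Nested factor models; Solution paths; Lower bounds

*JEL Classification:* G11, C61

## 1. Introduction

An investor whose portfolio has drifted from its target must decide how much tracking error is worth paying to remove. In the mean-variance model this decision is governed by one parameter, $k$. Few investors know their $k$ precisely, so it is useful to have the optimal portfolio for all of its values.

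Liu (2019) solves this model when returns are uncorrelated, equally correlated, or driven by one factor. Each asset is bought, sold or left alone according to where one or two unknowns fall among a set of critical numbers. One motivation given for such solutions is that they show how the weights respond to inputs such as $k$. That paper closes by proposing to extend the approach to hierarchically nested covariance matrices, in which one-factor models are stacked on top of each other.

How far can this extension go? The optimal portfolio is a piecewise affine function of $k$, and we call its pieces *regimes*. Any case-by-case formula in $k$, and any algorithm that traces the trade-off between cost and tracking error, must go through all of them. We determine how many there can be.

With cash, the problem is a Lasso problem; see Schmelzer and Hastie (2026) for the link between Lasso paths and portfolio frontiers. For unrestricted covariance matrices, Mairal and Yu (2012) show that the worst case is exactly $(3^n+1)/2$ pieces. Gärtner, Jaggi and Maria (2012) give an exponential bound for support vector machines. Among structured problems, the weighted fused Lasso on a chain has $\Theta(n^2)$ pieces (Bento, Furmaniak and Ray 2018). For one fixed parameter value, convex problems on trees can be solved by passing piecewise linear messages (Kolmogorov, Pock and Rolinek 2016, Kuric, Ahmetspahic and Pock 2024), but this does not bound the number of regimes. Counting the cells of a hyperplane arrangement, as Liu does in the plane, gives an exponent that grows linearly with the number of factors. We know of no earlier bounds specific to nested models.

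**Our contributions.** Our first contribution is the exact exponent for every fixed depth (table 1). It is bounded in terms of the number of levels, however many factors they contain. A market factor with sector factors beneath it, for example, gives $\Theta(n^3)$ regimes with cash.

Our second contribution is the effect of the fully invested constraint. With one factor it costs one power of $n$. With $h$ levels the same single constraint costs $h$ powers.

Our third contribution is that nested models of unrestricted depth are neither polynomial nor exponential. With cash, the superpolynomial lower bound needs no tuning of the covariance matrix. On one hierarchy of 896 assets, any variances and non-zero betas admit costs and current weights that produce at least $2^{28}$ regimes.

**Table 1. Worst-case number of regimes with $n$ assets.**

| Hierarchies | With cash | Without cash |
|---|---|---|
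| Fixed depth $h\ge1$ | $\Theta(n^{h+1})$ | $\Theta(n^{2h+1})$ |
| Balanced | $n^{(1/2+o(1))\log_2 n}$ | $n^{(1+o(1))\log_2 n}$ |
| All | $n^{\Theta(\log n)}$ | $n^{\Theta(\log n)}$ |

Several of our tools have precedents. The rate $n^{\Theta(\log n)}$ is familiar from parametric shortest paths, where halving gives the upper bound (Gusfield 1980) and a recursive construction gives the lower bound (Carstensen 1983). Extracting digits by thresholds, and multiplying pieces by sweeping an input back and forth, are devices from neural network theory (Bartlett, Maiorov and Meir 1998, Montúfar *et al.* 2014). Here they must be realized inside one convex problem, in which influence runs in both directions.

Section 2 sets up the model. Sections 3, 4 and 5 treat hierarchies of fixed depth, balanced hierarchies and general hierarchies, each with and without cash. Section 6 concludes. The longer proofs are in the appendix.

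## 2. An analytical approach to nested covariance matrices

Let $x_T$ and $x_C$ be the target and current weights, $tc$ the vector of positive proportional costs, and $V$ the covariance matrix. For $k>0$ the investor solves

$$\min_x\ \frac1{2k}(x-x_T)^{\mathrm T}V(x-x_T)+|x-x_C|^{\mathrm T}tc. \tag{1}$$

Without cash, the entries of $x$, $x_C$ and $x_T$ each sum to one. A *regime* is a maximal interval of $k$ on which the solution is affine, and $R$ denotes the number of regimes.

A *hierarchy* is a rooted tree $T$ of factors, with each asset $i$ attached to one factor $v(i)$. The root factor has return $\eta_{\rm root}$. The other factors and the assets have returns

$$f_v=b_vf_{{\rm par}(v)}+\eta_v \qquad\text{and}\qquad \beta_if_{v(i)}+\xi_i ,$$

where ${\rm par}(v)$ is the parent of $v$. The shocks $\eta_v$ and $\xi_i$ are uncorrelated, with variances $s_v>0$ and $d_i>0$. The betas $b_v$ and $\beta_i$ are arbitrary real numbers. We call the resulting $V$ *nested* (compare Tumminello, Lillo and Mantegna 2007).

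The root has level 1, its children have level 2, and so on. The *depth* $h$ is the largest level, so $h=1$ is the one-factor model. An asset is *below* $v$ if it is attached to $v$ or to a descendant of $v$. We discard factors with no asset below them, and write $n_j$ for the largest number of assets below a factor of level $j$.

### 2.1. Optimality conditions

Put $t=1/k$, $z=(x-x_T)/k$, $e=x_C-x_T$ and $c=tc$. Problem (1) becomes

$$\min_z\ F_t(z)=\tfrac12z^{\mathrm T}Vz+\sum_ic_i|z_i-te_i|. \tag{2}$$

Without cash we add $g^{\mathrm T}z=0$, where $g$ is the vector of ones and $g^{\mathrm T}e=0$. The solution $x$ is affine in $k$ exactly where $z$ is affine in $t$.

Multiplying a coordinate $z_i$ by a non-zero number changes neither the hierarchy nor $R$. Hence (2) represents a rebalancing problem for any $g$ that has no zero entry and satisfies $g^{\mathrm T}e=0$. Also, if all betas are non-zero, we can rescale factors and assets to make them all equal to one.

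Assume that this has been done. Give the root a dummy parent $0$, and define

$$X_v=\sum_{i\text{ below }v}z_i,\qquad y_v=y_{{\rm par}(v)}+s_vX_v,\qquad y_0=0. \tag{3}$$

Then $(Vz)_i=d_iz_i+y_{v(i)}$. Let $\lambda$ be the multiplier of the constraint, with $\lambda=0$ when there is cash. The optimality conditions are

$$z_i={\rm median}\Big\{te_i,\ \frac{\lambda g_i-y_{v(i)}-c_i}{d_i},\ \frac{\lambda g_i-y_{v(i)}+c_i}{d_i}\Big\}. \tag{4}$$

Thus each factor has its own unknown $y_v$, in the role of the constant $C$ in Theorem 5.1 of Liu (2019).

We collect the parameters in $\theta\in\mathbb R^r$. With cash, $r=1$ and $\theta=t$. Without cash, $r=2$ and $\theta=(t,\lambda)$. Asset $i$ is bought if $y_{v(i)}<\lambda g_i-td_ie_i-c_i$, and sold if $y_{v(i)}>\lambda g_i-td_ie_i+c_i$. We call these $2n$ inequalities *tests*. Each test $\tau$ compares one $y_v$ with an affine *threshold* $\ell_\tau(\theta)$. The set of tests that hold is the *pattern*.

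### 2.2. A framework to count regimes

We use three observations.

**(i) $R$ is at most the number of patterns that occur.** For a fixed pattern, the optimality conditions and the constraint are linear equations and inequalities in $(t,z,\lambda)$. The pattern therefore holds on an interval of $t$, on which $z$ is affine.

**(ii) Small perturbations do not destroy regimes.** If a path is not affine on an interval, three of its points show this, and the same three values of $t$ work for any path that is close enough there. The solution of (2) at each $t$ is continuous in the data. So upper bounds need only be proved for non-zero betas, and lower bounds may be proved for pointwise limits of solution paths.

**(iii) With cash, if an asset is bought at $t$ and sold at $t'$, then $z$ is not affine in between.** The continuous function $(Vz)_i$ moves from $-c_i$ to $c_i$, and $z_i-te_i$ vanishes while $(Vz)_i$ is strictly between these values. An affine function that is non-zero at the endpoints cannot vanish on a subinterval.

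## 3. Hierarchies of fixed depth

Each test can be carried up the tree. At every ancestor $v$ it has a critical number, namely the value of $y_v$ at which its outcome changes. These numbers are no longer affine in $\theta$, but their complexity grows by a factor of only $O(n^r)$ per level.

**THEOREM 3.1** *For every nested covariance matrix of depth $h$,*

$$R\le 5n\prod_{j=1}^h(17n_j)^r,$$

*where $r=1$ with cash and $r=2$ without cash. For fixed $h$ this is $O(n^{rh+1})$.*

We now show that both exponents are attained.

### 3.1. With cash

In a complete binary tree of depth $h$, say that the leaves have height 1 and the root has height $h$. Say that an instance *alternates $N$ times* if, for some vector $\psi$, the numbers $\psi^{\mathrm T}z(t)$ have strictly alternating signs at $N$ increasing values of $t>0$.

**THEOREM 3.2** *Let $T$ be the complete binary tree of depth $h$, let $m_1,\dots,m_h\ge2$ be integers, and suppose that there is cash.*

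*(a) Let $V$ be any nested covariance matrix on $T$ with non-zero betas and at least $m_j$ assets attached to each factor of height $j$. For every $x_T$ there are $x_C$ and $tc$ with $R\ge N$, where $N=m_1\cdots m_h$.*

*(b) For every integer $m_0\ge1$ there is an instance on $T$ with $R\ge N$, where $N=m_0m_1\cdots m_h$. It has at most $m_j$ assets attached to each factor of height $j$, plus at most $2m_0$ at each leaf.*

*In both cases the instance alternates $N$ times if $m_h$ is even.*

The assets at height $j$ read one digit of $t$. To do so they need a strong signal carrying the earlier digits, and this signal would drown out everything at the next height. We therefore use two sibling subtrees with nearly opposite signals. What survives at their parent is exactly the signal needed for the next digit.

Taking $m_0=\dots=m_h=m$ in (b) gives $m^{h+1}$ regimes with fewer than $2^{h+1}m$ assets. We can pad any instance by attaching to the root zero-beta assets with $e_i=0$ and prohibitive costs. The worst case with cash is therefore $\Theta(n^{h+1})$.

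### 3.2. Without cash

The constraint lets one group of assets drive another, even when the two groups are uncorrelated.

**THEOREM 3.3** *Take two instances with cash, the first alternating $N$ times and the second having $R'$ regimes. There is an instance without cash that has*

$$R>(N-1)(R'-1).$$

*Up to rescaling of the assets, its covariance matrix is block diagonal, and consists of the two given matrices and one extra asset.*

Let $m$ be even. For the second instance take the one of depth $h$ above, so that $R'\ge m^{h+1}$. For the first take the one of depth $h-1$, so that $N=m^h$. If $h=1$, take instead $m$ uncorrelated assets with $d_i=e_i=1$ and $c_i=i$. Their positions are $z_i=\min(t,i)$, and a linear combination of these can take any values at $t=1,\dots,m$.

Attach the first instance and the extra asset to the root of the second, with zero betas. The result has depth $h$, has $O(m)$ assets for fixed $h$, and has more than $(m^h-1)(m^{h+1}-1)$ regimes. The worst case without cash is therefore $\Theta(n^{2h+1})$. By (ii), the zero betas can be replaced by non-zero ones.

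## 4. Balanced hierarchies

Call a hierarchy *balanced* if each factor other than the root has at most half as many assets below it as its parent. Logarithms are to base 2.

**THEOREM 4.1** *The largest $R$ over balanced hierarchies with $n$ assets satisfies*

$$\log R=\frac r2\log^2n+O(\log n\log\log n),$$

*where $r=1$ with cash and $r=2$ without cash.*

*Proof* Balance gives $n_j\le2^{1-j}n$ and $h\le1+\log n$. Theorem 3.1 then yields $\log R\le\frac r2\log^2n+O(\log n)$.

For the lower bound, attach $m_j=2^j$ assets to each factor of height $j$ in the complete binary tree. This hierarchy is balanced and has $h2^h$ assets. Theorem 3.2(a) gives an instance with cash that has at least $N=2^{h(h+1)/2}$ regimes and alternates $N$ times.

Without cash, apply Theorem 3.3 to two copies of this instance, attached as in Section 3.2. The hierarchy is still balanced, has $2h2^h+1$ assets, and gives $R>(N-1)^2$. In both cases, after padding at the root, we can take $h=\log n-\log\log n-O(1)$. ∎

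The example in the introduction is the case $h=7$.

## 5. General hierarchies

For deep and unbalanced trees, Theorem 3.1 is weaker than the trivial bound $3^n$. Such trees nevertheless cannot produce exponentially many regimes.

**THEOREM 5.1** *For every nested covariance matrix with $n\ge2$ assets and $|T|\ge2$ factors, with or without cash,*

$$R\le n^{O(\log\min(n,|T|))},$$

*where the implied constant is absolute.*

The proof cuts the tree into parts that touch the rest in at most two places. For fixed $\theta$, such a part has only $O(n^2)$ patterns as its two boundary values vary, like an arrangement of lines in the plane. Together with Theorem 4.1, this gives the last row of table 1.

## 6. Concluding remarks

We have measured how the optimal portfolio's dependence on risk aversion grows when one-factor models are nested. In the worst case, each level costs one power of $n$ with cash and two without. When the depth is unrestricted, no list of polynomially many affine formulas describes the solution in general, although a quasi-polynomial list always does.

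These results concern the whole range of $k$. They do not say that rebalancing at a single $k$ is hard. The costs in our examples differ by many orders of magnitude, and the examples without cash may use negative betas. We leave open what happens when costs are comparable, and the best constant in Theorem 5.1.

## References

Bartlett, P.L., Maiorov, V. and Meir, R., Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 1998, **10**, 2159–2173.

Basu, S., Combinatorial complexity in o-minimal geometry. *Proc. London Math. Soc.*, 2010, **100**, 405–428.

Bento, J., Furmaniak, R. and Ray, S., On the complexity of the weighted fused Lasso, 2018. arXiv:1801.04987.

Carstensen, P.J., The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan, 1983.

Gärtner, B., Jaggi, M. and Maria, C., An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 2012, **3**, 168–195.

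Gusfield, D., Sensitivity analysis for combinatorial optimization. PhD thesis, University of California, Berkeley, 1980.

Kolmogorov, V., Pock, T. and Rolinek, M., Total variation on a tree. *SIAM J. Imaging Sci.*, 2016, **9**, 605–636.

Kuric, M., Ahmetspahic, J. and Pock, T., Total generalized variation on a tree. *SIAM J. Imaging Sci.*, 2024, **17**.

Liu, D., Analytical solutions of optimal portfolio rebalancing. *Quant. Finance*, 2019, **19**, 683–697.

Mairal, J. and Yu, B., Complexity analysis of the Lasso regularization path. In *Proc. ICML*, 2012. arXiv:1205.0079.

Miller, G.L. and Reif, J.H., Parallel tree contraction and its application. In *Proc. FOCS*, 1985, 478–489.

Montúfar, G., Pascanu, R., Cho, K. and Bengio, Y., On the number of linear regions of deep neural networks. In *Proc. NIPS*, 2014.

Sauer, N., On the density of families of sets. *J. Combin. Theory Ser. A*, 1972, **13**, 145–147.

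Schmelzer, T. and Hastie, T., The critical line algorithm and the constrained LASSO: One curve, two literatures, 2026. arXiv:2609.25704.

Tumminello, M., Lillo, F. and Mantegna, R.N., Hierarchically nested factor model from multivariate data. *Europhys. Lett.*, 2007, **78**, 30006.

## Technical appendix

Except in the proof of Theorem 3.3, all betas equal one. Let $\phi_v(\theta,y_v)$ be the sum of (4) over the assets attached to $v$. It is continuous, and non-increasing in $y_v$. For adjacent nodes $v\sim w$, let $s_{vw}$ be the shock variance of whichever is the child. Eliminating $X$ from (3) gives the equivalent system

$$\sum_{w\sim v}\frac{y_v-y_w}{s_{vw}}=\phi_v(\theta,y_v)\qquad(v\in T). \tag{A1}$$

A *cluster* is a non-empty connected set $H$ of factors. Its *boundary* $\partial H$ consists of its neighbors outside $H$, possibly including the dummy node, and is never empty.

**LEMMA A.1** *Given $\theta$ and boundary values $y_{\partial H}$, equations (A1) for $v\in H$ have a unique solution, which is continuous in the data. Moreover:*

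*(a) For each pattern $\pi$ of the assets in $H$, the set of $(\theta,y_{\partial H})$ producing $\pi$ is defined by one affine inequality, strict or weak, for each test in $H$. The solution is affine on this set.*

*(b) Let $y$ and $y'$ be solutions with the same $\theta$. If $y_v>y'_v$ for some $v\in H$, then $y>y'$ along the whole path from $v$ to some boundary node.*

*Proof* The matrix of $y_H$ on the left of (A1) is symmetric and positive definite, and $-\phi_v$ is non-decreasing. So (A1) sets the gradient of a strongly convex function to zero. The solution is unique, and the distance of any vector from it is at most a constant times that vector's residual. This gives continuity.

For (a), replace each median in (4) by the entry that $\pi$ selects. The resulting linear system has a unique solution $y^\pi$, affine in $(\theta,y_{\partial H})$. The true solution has pattern $\pi$ exactly when $y^\pi$ does, and then the two coincide.

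For (b), put $\delta=y-y'$, and let $K$ be the component of $\{w\in H:\delta_w>0\}$ that contains $v$. Subtracting the two systems and summing over $K$ gives

$$\sum_{w\in K,\ w'\notin K,\ w\sim w'}\frac{\delta_w-\delta_{w'}}{s_{ww'}}\le0 .$$

So some neighbor $w'$ of $K$ has $\delta_{w'}>0$. By the choice of $K$, it lies in $\partial H$. ∎

The next lemma adapts a standard perturbation method for counting sign conditions (see Basu 2010).

**LEMMA A.2** *Let $\gamma_1,\dots,\gamma_p$ be continuous functions on $\mathbb R^q$, $q\ge1$. Suppose that, for any $q$ or fewer of them, $\mathbb R^q$ is covered by at most $M$ convex sets on each of which those functions are affine. Then there are at most $M(2p+1)^q$ distinct sets $P=\{i:\gamma_i(\theta)>0\}$.*

*Proof* Pick a point $\theta_P$ for each $P$ that occurs. Choose $\epsilon_i>0$ smaller than every positive value $\gamma_i(\theta_P)$, and such that no point satisfies $q+1$ of the equations $\gamma_i=\epsilon_i$. This is possible because the joint image of any $q+1$ of the functions lies in finitely many hyperplanes of $\mathbb R^{q+1}$.

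Let $U_P$ be the set on which $\gamma_i>\epsilon_i$ for $i\in P$ and $\gamma_i<\epsilon_i$ for $i\notin P$. It contains $\theta_P$. Take a point $\theta^*$ of least Euclidean norm in its closure, and let $I=\{i:\gamma_i(\theta^*)=\epsilon_i\}$, so that $|I|\le q$. Near $\theta^*$, the set $U_P$ coincides with the set $U$ defined by its inequalities for $i\in I$ alone.

The cover for $I$ has a member $Q$ such that $\theta^*$ is in the closure of $Q\cap U$. This closure is convex, and $\theta^*$ minimizes the norm on it locally. Hence $\theta^*$ is its unique point of least norm. The triple $(I,P\cap I,Q)$ thus determines $\theta^*$, which in turn determines $P\setminus I$. There are at most $(2p+1)^qM$ such triples. ∎

### Proof of Theorem 3.1

*Critical numbers.* Let $w$ be a child of $v$. The subtree of $w$ is a cluster whose only boundary node is $v$. For each pattern, the matrix of its linear system is positive definite and irreducible, with non-positive off-diagonal entries, so its inverse has positive entries. Every value in the subtree is therefore a piecewise affine function of $y_v$ with finitely many slopes, all positive.

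For a test $\tau$ below $w$, let $C_{v,\tau}(\theta)$ be the unique value of $y_v$ at which the tested value equals $\ell_\tau(\theta)$. It is continuous in $\theta$, being the zero of a jointly continuous function that is strictly increasing in $y_v$. For a test at $v$ itself, put $C_{v,\tau}=\ell_\tau$. In both cases $\tau$ holds exactly when $\pm(y_v-C_{v,\tau}(\theta))>0$, where the sign depends only on $\tau$.

Again let $\tau$ be below $w$, and let $\pi_{v,\tau}(\theta)$ be the pattern of the subtree of $w$ when $y_v=C_{v,\tau}(\theta)$. It has two properties.

1. In this solution $y_w=C_{w,\tau}(\theta)$. So $\pi_{v,\tau}(\theta)$ is determined by which of the functions $\pm(C_{w,\tau}-C_{w,\tau'})$ are positive, with one function for each test $\tau'$ below $w$.
2. For fixed $\pi$, the pairs $(\theta,y_v)$ that produce $\pi$ and put $\tau$ at its threshold form a convex set, by Lemma A.1(a). This set is the graph of $C_{v,\tau}$ over $\{\theta:\pi_{v,\tau}(\theta)=\pi\}$. So the latter set is convex, and $C_{v,\tau}$ is affine on it.

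*The recursion.* Let $M_j$ be the least number such that, for any $2r$ or fewer critical numbers of factors of level $j$, the space $\mathbb R^r$ is covered by $M_j$ convex sets on which they are all affine. Then $M_h=1$.

Take $2r$ critical numbers of level $j<h$. Those that are thresholds are already affine. By property 1, the patterns of the others are determined by at most $4rn_{j+1}$ differences. Any $r$ of these differences involve at most $2r$ critical numbers of level $j+1$. Lemma A.2 bounds the number of tuples of patterns, and property 2 turns each tuple into one convex set. Hence

$$M_j\le(8rn_{j+1}+1)^rM_{j+1}\le(17n_{j+1})^rM_{j+1}.$$

*The root.* The pattern of the whole portfolio is determined by the $2n$ functions $\pm(y-C_{{\rm root},\tau}(\theta))$ of $(\theta,y)\in\mathbb R^{r+1}$. Since $r+1\le2r$, Lemma A.2 gives at most $(4n+1)^{r+1}M_1$ patterns. The theorem follows from (i). ∎

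### Proof of Theorem 3.2

We prove both parts together. In (a), put $m_0=1$. In (b), let all variances equal one, except those of the timers introduced below.

*Digits.* Let $N=m_0\cdots m_h$, $L=2N^2$ and $\mathcal T=\{L+1,\dots,L+N\}$. For $0\le j\le h$, cut $\mathcal T$ into consecutive blocks of length $N_j=m_{j+1}\cdots m_h$, and let $\mu_j(t)$ be the mean of the block that contains $t$. For $j\ge1$ and $1\le i<m_j$, define

$$o_{ji}=(i-m_j/2)N_j,\qquad \chi_{ji}(t)={\rm sign}\big(t-\mu_{j-1}(t)-o_{ji}\big).$$

The point $\mu_{j-1}(t)+o_{ji}$ is the half-integer that separates the $i$th sub-block from the next. Counting the separators to the left of $t$ gives

$$\mu_j-\mu_{j-1}=\frac{N_j}2\sum_i\chi_{ji}. \tag{A2}$$

Also, $t(1-o_{ji}/L)$ differs from $t-o_{ji}$ by at most $N^2/(2L)=1/4$. Therefore

$$\chi_{ji}(t)\,\big[t(1-o_{ji}/L)-\mu_{j-1}(t)\big]\ge\tfrac14\qquad(t\in\mathcal T). \tag{A3}$$

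*Roles of the assets.* At a factor $v$ of height $j$, call $m_j-1$ of the assets *counters*. If $j>1$, the *supply* of $v$ consists of its two child subtrees. The supply of a leaf is one further asset in (a), and at most $2m_0$ further assets, the *timers*, in (b). Every remaining asset gets $e_i=0$ and a cost so large that $z_i=0$ on $\mathcal T$.

We prove two statements about a factor $v$ of height $j$ by induction. In each, 'data' means the numbers $e_i$ and $c_i$.

**(S$_j$)** There is $\kappa_v\ge0$, depending only on the variances, with the following property. For any function $y_v$ on $\mathcal T$ and any $A\ne0$, the data of the supply can be chosen so that, given $y_v(t)$, its equations (3) and (4) have a solution with total position $-\kappa_vy_v(t)+A\mu_{j-1}(t)$ for every $t\in\mathcal T$.

**(T$_j$)** There is $\rho_v\ge0$, depending only on the variances, with the following property. Take any function $y_{\rm par}$ on $\mathcal T$ and any $\alpha\ne0$. For every $B$ of the same sign as $\alpha$ and of large enough size, the data below $v$ can be chosen so that, given $y_{\rm par}(t)$, equations (3) and (4) on the subtree have a solution with

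$$X_v=-\rho_vy_{\rm par}+B\mu_{j-1}-\alpha(\mu_j-\mu_{j-1})\quad\text{on }\mathcal T. \tag{A4}$$

In this solution, the trade $z_i-te_i$ of the $i$th counter at $v$ has sign $\sigma_i(t)={\rm sign}(\alpha)\chi_{ji}(t)$.

*Step 1: (S$_1$).* In (a), $\mu_0$ is a positive constant. Give the supply asset the cost $c_i=d_i|A|\mu_0$. Take $e_i$ with the sign of $A$, and so large that $te_i$ lies beyond the other two entries of (4) for all $t\in\mathcal T$. Then $z_i=-y_v/d_i+A\mu_0$, as required.

In (b), let the numbers $t_i$ be the first and last points of the $m_0$ blocks of length $N_0$. Timer $i$ has $d_i=1/\epsilon$ and $c_i=|e_i|t_i/\epsilon$, so that (4) reads

$$z_i={\rm median}\{te_i,\ -\epsilon y_v-|e_i|t_i,\ -\epsilon y_v+|e_i|t_i\}. \tag{A5}$$

Until Step 4 we use (A5) with $\epsilon=0$, which gives $z_i=e_i\min(t,t_i)$. The sum of these functions is affine between consecutive $t_i$, and the $e_i$ can be chosen to give it any values at the $t_i$. We make it equal to $A\mu_0$ at both ends of each block, and hence on all of $\mathcal T$. Timers with $e_i=0$ are omitted. This proves (S$_1$) with $\kappa_v=0$.

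*Step 2: (S$_j$) implies (T$_j$).* With sums over the counters at $v$, put

$$K=\kappa_v+\sum_i1/d_i,\qquad D=1+s_vK,\qquad \rho_v=K/D.$$

Define $X_v$ by (A4), and let $y_v=y_{\rm par}+s_vX_v$. Apply (S$_j$) to this $y_v$, with $A=DB$. For the counters set

$$c_i=\frac{d_iD|\alpha|N_j}2,\qquad e_i=-\frac{s_vB}{d_i}\Big(1-\frac{o_{ji}}L\Big),\qquad z_i=-\frac{y_v+c_i\sigma_i}{d_i}.$$

By (A2), the total position below $v$ is

$$-Ky_v+DB\mu_{j-1}-D\alpha(\mu_j-\mu_{j-1})=-Ky_v+DX_v+Ky_{\rm par}=X_v.$$

So (3) holds at $v$. Furthermore,

$$z_i-te_i=\frac{s_vB}{d_i}\big[t(1-o_{ji}/L)-\mu_{j-1}(t)\big]+(\text{terms independent of }B).$$

By (A3), this has sign $\sigma_i(t)$ throughout the finite set $\mathcal T$ once $|B|$ is large. The counters then satisfy (4).

*Step 3: (T$_j$) implies (S$_{j+1}$).* Given $A$, choose $\alpha_1>0>\alpha_2$ with $\alpha_1+\alpha_2=-A$. Next choose $B_1>0>B_2$ with $B_1+B_2=A$, both large enough for (T$_j$) at the two children. Adding the two equations (A4) gives the total position

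$$-(\rho_1+\rho_2)y_v+A\mu_{j-1}+A(\mu_j-\mu_{j-1})=-(\rho_1+\rho_2)y_v+A\mu_j .$$

*Step 4: the root.* Apply (T$_h$) with $y_{\rm par}=0$ and $\alpha=1$. This solves all the optimality conditions for every $t\in\mathcal T$, and the $i$th counter at the root trades with sign $\chi_{hi}(t)$. In (b), now take $\epsilon>0$ small. The continuity argument of Lemma A.1 applies to (A5) for $\epsilon\ge0$, so these finitely many strict signs persist.

The vector $(\chi_{hi}(t))_i$ identifies the last digit $a(t)=(t-L-1)\bmod m_h$. It therefore changes between any two consecutive points of $\mathcal T$, and (iii) gives $R\ge N$.

Finally, the root counters satisfy $\chi_{hi}=-(Vz)_i/c_i$ on $\mathcal T$, which is linear in $z$. If $m_h$ is even, then $\sum_i(-1)^i\chi_{hi}(t)=(-1)^{a(t)}$, and this alternates along $\mathcal T$. ∎

### Proof of Theorem 3.3

Let the first instance have objective $F_t$, solution $z(t)$, deviations $e$ and alternating vector $\psi$. Mark the second instance by primes, and put

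$$G(u)=\tfrac12u^{\mathrm T}V'u+\sum_ic'_i|u_i|,\qquad q=-V'e'.$$

For $\nu\in\mathbb R$, let $u(\nu)$ minimize $G(u)-\nu q^{\mathrm T}u$. Completing the square shows that $u(\nu)=z'(\nu)-\nu e'$ for $\nu>0$. So $u$ has $R'-1$ kinks on the positive axis.

Comparing the objective values at two values of $\nu$ shows that $q^{\mathrm T}u(\nu)$ is non-decreasing. Hence $\Phi(\nu)=\nu+q^{\mathrm T}u(\nu)$ is an increasing homeomorphism of $\mathbb R$, with $\Phi(0)=0$. Define

$$\nu(t)=\Phi^{-1}\big(-\psi^{\mathrm T}z(t)\big).$$

After multiplying $\psi$ by a large constant, the values of $\nu(t)$ at the $N$ given points are alternately negative and larger than the last kink of $u$.

For $\epsilon>0$, consider

$$\min_{z,u,z_0}\ F_t(z)+\epsilon\big(G(u)+\tfrac12z_0^2\big)\quad\text{subject to}\quad \psi^{\mathrm T}z+q^{\mathrm T}u+z_0=0. \tag{A6}$$

For fixed $z$, the best choice of $(u,z_0)$ is $(u(\nu),\nu)$ with $\Phi(\nu)=-\psi^{\mathrm T}z$, because this pair is feasible and minimizes the Lagrangian with multiplier $\epsilon\nu$. This choice does not depend on $\epsilon$. What remains to be minimized is the strongly convex $F_t$ plus $\epsilon$ times a fixed non-negative function of $z$. As $\epsilon\to0$, the solution of (A6) therefore converges for each $t$ to

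$$\big(z(t),\ u(\nu(t)),\ \nu(t)\big). \tag{A7}$$

Take one of the $N-1$ gaps between the given points, and one positive kink $\nu^*$ of $u$. Let $t^*$ be the first point of the gap at which $\nu(t^*)=\nu^*$. If (A7) were affine near $t^*$, then $\nu(t)$ would be affine there with non-zero slope. This would make $u$ affine near $\nu^*$, which is false. So (A7) fails to be affine near each of $(N-1)(R'-1)$ distinct points. By (ii), for small $\epsilon$ the solution of (A6) is non-affine on that many disjoint intervals.

Problem (A6) has the form (2), with $g=(\psi,q,1)$, deviations $(e,0,e_0)$ and a zero cost on the last asset. Since that cost is zero, $e_0$ is free, and we take $e_0=-\psi^{\mathrm T}e$. Now make that cost slightly positive, perturb the zero entries of $g$, and adjust $e_0$ to keep the deviations orthogonal to $g$. By (ii), the solution stays non-affine on the same intervals. Rescaling the assets turns $g$ into the vector of ones. ∎

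### Proof of Theorem 5.1

A factor with one child and no attached asset can be merged with its child by adding their shock variances. We may therefore assume $|T|\le2n$. For a cluster $H$, let $\Pi_H(\theta)$ be the set of its patterns that occur for some boundary values.

*Step 1: if $|\partial H|\le2$, then $|\Pi_H(\theta)|\le4n^2$.* Let $P$ be the path between the boundary nodes, or the boundary node itself if there is only one. Take three tests, at nodes $v_1,v_2,v_3$, and let $w_j$ be the node of $P$ nearest to $v_j$. Number the tests so that $w_2$ lies weakly between $w_1$ and $w_3$.

Suppose that all eight outcomes of these tests occur. Then there are two solutions with $y>y'$ at $v_1$ and $v_3$, and $y<y'$ at $v_2$. Every path from $v_j$ to the boundary passes through $w_j$, so Lemma A.1(b) gives $y>y'$ at $w_1$ and $w_3$. It also gives a path from $v_2$ to the boundary along which $y<y'$. That path contains $w_1$ or $w_3$, a contradiction.

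Sauer's (1972) lemma states that if a family of subsets of a $p$-element set induces all eight subsets on no three elements, then it has at most $1+p+\binom p2$ members. Taking $p\le2n$ proves the claim.

*Step 2: splitting the tree.* We use a standard decomposition, in the spirit of tree contraction (Miller and Reif 1985). Start with the cluster $T$. Delete one node $v$ from each cluster $H$, and let the remaining components form the next generation.

If $|\partial H|=1$, choose $v$ so that all components have at most $|H|/2$ nodes. If $|\partial H|=2$, choose $v$ on $P$, as a weighted median, so that the components meeting $P$ have at most $|H|/2$ nodes. The other components then have $v$ as their only boundary node.

Every cluster thus has at most two boundary nodes, and sizes halve within two generations. There are at most $2\log|T|+2$ generations, each with at most $2n$ clusters.

*Step 3: refining the parameter space.* Going from the last generation to the first, we cover $\mathbb R^r$ by convex sets on which $\Pi_H(\theta)$ is constant for all clusters $H$ of that generation. We begin with the single set $\mathbb R^r$.

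Let $Q$ belong to the cover already built, and let $H$ be a cluster of the generation now being treated, with deleted node $v$. For $\theta\in Q$, each component of $H\setminus\{v\}$ has a fixed list of at most $4n^2$ patterns. Collect the inequalities of Lemma A.1(a) for all of these patterns, together with the tests at $v$. This gives at most $8n^3$ affine inequalities in $(\theta,y_{\partial H},y_v)$, which has at most five coordinates. Their outcomes determine the pattern of $H$. By Lemma A.2 with $M=1$, only $O(n^{15})$ patterns of $H$ can occur for $\theta\in Q$.

For each such pattern $\pi$, the condition $\pi\in\Pi_H(\theta)$ says that at most $2n$ affine inequalities in $(\theta,y_{\partial H})$ have a solution $y_{\partial H}$. Fourier–Motzkin elimination of the at most two boundary values turns this into $O(n^4)$ affine inequalities in $\theta$. Over all patterns and all clusters of the generation, there are $O(n^{20})$ inequalities. Since $r\le2$, they cut $Q$ into $O(n^{40})$ convex sets, and all the sets $\Pi_H(\theta)$ are constant on each.

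Each generation therefore multiplies the size of the cover by $O(n^{40})$. The final cover has $n^{O(\log 2|T|)}$ members, and by Step 1 the whole portfolio has at most $4n^2$ patterns on each. Observation (i) completes the proof. ∎
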